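# Exact Regression under Asynchronous Sub-Nyquist Sampling When Every Sampling Time Is Unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*—Without a trusted timing source, every sample taken by a sensor network carries its own nuisance parameter. This paper determines, up to the boundary, the rational sampling rates at which the sensor field can still be recovered exactly from noiseless samples. The field is stationary and Gaussian, with spectral density bounded above and below on its band. The timing errors consist of a bounded stationary drift plus white Gaussian jitter of any positive variance. Sensor $p$ applies a matrix $H_p$ of rank $m_p$ and samples at $r_p$ times the Nyquist rate. If $\sum_p r_p\min\{\dim H_pU,m_p-1\}>\dim U$ for every nonzero subspace $U$, the samples of a connected network almost surely determine the field up to one time shift. If the reverse strict inequality holds for some $U$, no estimator does so. For one sensor observing all $n\ge2$ real channels, the threshold is $n/(n-1)$ times the Nyquist rate. The estimator uses the whole record and the statistical model, and no efficient algorithm is claimed.**

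***Index Terms*—asynchronous sampling, sub-Nyquist sampling, clock jitter, nuisance parameters, rate region**

## I. Introduction

Sensors spread over a wide area rarely share a clock. Wai and Scaglione [1], [2] showed how to estimate a bandlimited vector field jointly with one time offset per sensor, from samples taken below the Nyquist rate. Their decentralized algorithm converges to a neighborhood of a local minimum under a local strong convexity assumption. Constant offsets are also treated in [3], [4]. In these models the number of timing parameters stays fixed as the record grows. A physical clock also jitters, and then each sample brings a new unknown.

Jitter is usually treated as a source of distortion. The error of linear reconstruction is computed in [5], [6], nonlinear estimators reduce it [7], and pilot tones can be injected to track the clock [8]. Sampling at unknown locations has been studied on discrete grids [9], under parametric constraints [10], and at densities tending to infinity [11]. To our knowledge, it was not known whether any finite rate allows exact recovery of a stationary bandlimited field under independent continuous timing errors.

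We show that finite rates suffice for the Gaussian model of Section II when sensors have at least two channels, and we find the rate region up to its boundary. The channels of a sensor share one timing error, which moves a sample along the signal curve and never off it. The resulting inequalities are the subspace conditions of Brascamp–Lieb theory [12], with each sensor's contribution capped at one less than its number of channels. Unlike Landau's density bound [13], our converse makes no stability assumption.

Several ideas are borrowed. Lemma 1 uses the stationarity argument of Ådlandsvik [14], as developed by Blomenhofer and Casarotti [15]. A closely related threshold for random Reed–Solomon codes is in [16]. Lemma 2 is in substance an application of Lovász's generic hyperplane theorem [17], [18], and we prove it by a stress argument of the kind used in rigidity theory [19]. Lemma 4 is a quantitative form of the Bouleau–Hirsch argument [20]. The principle that a few extra measurements resolve a low-dimensional uncertainty is familiar from analog compression [21].

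Section II states the model and the theorem, and Section III analyzes the linearized regression. Sections IV and V prove recovery and its converse. Section VI gives examples.

## II. Problem Statement

The Nyquist period is the unit of time. Sensor $p\in\{1,\dots,N\}$ has a matrix $H_p\in\mathbb R^{m_p\times n}$ of rank $m_p\ge1$ and a rational down-sampling factor $A_p=1/r_p>0$. It records

$$\zeta_p[i]=H_p\,x(iA_p-b_p[i]),\qquad b_p[i]=d_p[i]+\tau_p\xi_p[i],\qquad i\in\mathbb Z. \tag{1}$$

Let $A$ be a positive integer that is a multiple of every $A_p$. The processes $x,\xi,d$ are independent and have the following properties.

1) The field $x:\mathbb R\to\mathbb R^n$ is centered, stationary and Gaussian. Its spectral density $S(\nu)$ vanishes outside $[-\frac12,\frac12]$ and satisfies $cI\preceq S(\nu)\preceq CI$ inside, with $c>0$.

2) The $\xi_p[i]$ are i.i.d. standard Gaussian, and $\tau_p>0$.

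3) The drift $d$ is bounded by a constant, and its law is invariant under a time shift by $A$. Constant offsets as in [1], with any bounded prior, are an example.

For a subspace $U\subseteq\mathbb R^n$, define

$$c_p(U)\triangleq\min\{\dim H_pU,\ m_p-1\}.$$

The network is *connected* if the sensors with $m_p\ge2$ cannot be split into two nonempty groups whose combined row spaces meet only in $0$. An *estimator* is any measurable function of all the samples $\zeta$. It may depend on the law of $(x,b)$.

**Theorem 1.** *Consider model (1) under assumptions 1)–3).*

*(a) Suppose that*

$$\sum_p r_p\,c_p(U)>\dim U\quad\text{for every subspace }U\ne0. \tag{2}$$

*Then there is an estimator $(\hat x,\hat b)$ such that almost surely, for each $p$ with $m_p\ge2$ and some real $\Delta_p$,*

$$H_p\hat x=H_px(\cdot+\Delta_p),\qquad \hat b_p[i]=b_p[i]+\Delta_p\quad\text{for all }i. \tag{3}$$

*If the network is connected, the $\Delta_p$ have a common value $\Delta$, and $\hat x=x(\cdot+\Delta)$. If every $d_p$ almost surely has time average zero, then $\hat x=x$, whether or not the network is connected.*

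*(b) Suppose that $\sum_p r_pc_p(U)<\dim U$ for some $U$. Then some nondegenerate linear functional $\Lambda$ of $x$ has finite mutual information $I(\Lambda;\zeta,d)$. No estimator recovers $x$ almost surely, even up to a time shift and even if $d$ is revealed.*

We rescale so that $S\succeq I$ on the band. Then $x=x^\circ+x^{\rm r}$, with independent stationary Gaussian terms, where $x^\circ(t)=\sum_i x^\circ[i]\operatorname{sinc}(t-i)$ has i.i.d. standard Gaussian coefficients. All paths extend to entire functions. We index samples by $j=(p,i)$, with nominal time $\bar t_j=iA_p$ and true time $t_j$, and write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. Constants $c,C$ may change from line to line, but never depend on the parameters $L,T,\sigma,\kappa$ below.

We use the following standard facts.

- **Cartan** [22, Ch. I, Thm. 11]. Let $\psi$ be entire, with $|\psi(0)|\ge\exp(-B)$ and $|\psi|\le\exp B$ on $|z|\le6R$. For $0<\alpha<\frac12$, we have $|\psi|\ge\exp(-CB\log(1/\alpha))$ on $[-R,R]$ outside a set of measure $\alpha R$.
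- **Carbery–Wright** [23]. A nonzero polynomial $\Phi$ of degree $\mu\ge1$ in Gaussian variables satisfies $\mathbb P(|\Phi|\le\alpha^\mu\|\Phi\|_{L^2})\le C\mu\alpha$.
- **Bulinskaya** [24, Prop. 6.11]. A $C^1$ random map from an open subset of $\mathbb R^k$ to $\mathbb R^l$, $l>k$, with locally bounded one-point densities, almost surely omits any given value.
- **Łojasiewicz** [25]. If $f\ge0$ is continuous and subanalytic on a compact interval and has finitely many zeros, then $|\{f\le\varepsilon\}|\le\varepsilon^\gamma$ for some $\gamma>0$ and all small $\varepsilon$.

Finally, a *$\delta$-window* is a function $\chi\ge0$ with $\chi(0)>0$, spectrum in $[-\delta/2,\delta/2]$, and $\chi(t)\le C\exp(-|t|^{0.9})$. The squared Fourier transform of a suitable even Gevrey bump is one.

## III. The Linearized Regression

Fix a nonzero subspace $W\subseteq\mathbb R^n$ in which the field is allowed to vary. Call sensor $p$ *saturated* if $H_pW=\mathbb R^{m_p}$. Only the times of saturated sensors will vary. Let $B_p$ be $H_p$ followed by the orthogonal projection onto $H_pW$, written with $\dim H_pW$ rows.

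### A. Rank for one period

Let $V$ be the space of polynomials of degree less than $K$ with coefficients in the complexification of $W$. Give sensor $p$ a set of $k_p\ge n+1$ points $u_j\in\mathbb C$. *Generic* means algebraically independent over the field generated by the entries of the $H_p$, the $B_p$ and a basis of $W$. Generic points can be chosen on the unit circle.

**Lemma 1.** *For generic points and any set $\mathcal S$ of sensors, the space of $P\in V$ with $H_pP(u_j)=0$ at all points of all $p\in\mathcal S$ has dimension at most*

$$\max_{U\subseteq W}\Big[K\dim U-\sum_{p\in\mathcal S}k_p\dim H_pU\Big]+(n+1)\sum_pm_p .$$

*Proof.* For point counts $l=(l_p)$, let $\mathcal K(l)$ be this space, and let $E(l)=\{P(z):P\in\mathcal K(l)\}$ at a further generic point $z$. The dimension of $E(l)$ lies in $\{0,\dots,n\}$ and is nonincreasing in $l$. Hence $\dim E(l)=\dim E(l+\mathbf1)$ for some $l=k-s\mathbf1$ with $1\le s\le n+1$.

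For this $l$, adding a generic point to any sensor leaves $E(l)$ unchanged. By symmetry, so does replacing a point by a new one. Thus $E(l)$, as a rational function of the points and $z$, does not depend on the points. It is also unchanged when the points and $z$ are multiplied by a common factor. So it is a constant subspace $U$, and every element of $\mathcal K(l)$ has coefficients in $U$.

Start from all polynomials in $V$ with coefficients in $U$, and impose the conditions one point at a time. Every intermediate space contains $\mathcal K(l)$, so its values at the next generic point fill $U$. A point of sensor $p$ therefore lowers the dimension by exactly $\dim H_pU$. This gives

$$\dim\mathcal K(k)\le\dim\mathcal K(l)=K\dim U-\sum_{p\in\mathcal S}l_p\dim H_pU .$$

Here $U$ may be complex. The bracket in the lemma is supermodular in $U$ and invariant under conjugation. It is therefore at least as large at $U+\bar U$ or at $U\cap\bar U$, and both are complexifications of real subspaces. ∎

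For $g\in V$, which plays the role of the derivative of the field, define

$$J_0(P,\lambda)=\big(B_pP(u_j)+\lambda_jB_pg(u_j)\big)_j .$$

The scalar $\lambda_j$ is a variable for saturated sensors and is zero for the others. Put $C_0=N+(n+1)\sum_pm_p$.

**Lemma 2.** *For generic points and generic $g$,*

$$\dim\ker J_0\le\max_{U\subseteq W}\Big[K\dim U-\sum_pk_pc_p(U)\Big]+C_0. \tag{4}$$

*If $U=W$ attains the maximum, deleting at least $C_0$ points of each sensor leaves linearly independent rows.*

*Proof.* A *stress* is a left null vector $(a_j)$ of $J_0$. That is, $\sum_ja_j^TB_pP(u_j)=0$ for all $P\in V$, and $a_j^TB_pg(u_j)=0$ for saturated $j$. A *circuit* is a minimal set of points supporting a nonzero stress. Each map $P\mapsto B_pP(u_j)$ is onto, so a circuit has at least two points. By genericity, permuting the points of one sensor maps circuits to circuits.

Let $\mathcal S$ consist of the unsaturated sensors and those with a point in some circuit. The corresponding subsystem $J_{\mathcal S}$ has the same stresses as $J_0$. Counting rows and columns gives

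$$\dim\ker J_0=\dim\ker J_{\mathcal S}-\sum_{p\notin\mathcal S}k_p(m_p-1). \tag{5}$$

Let $(P,\lambda)\in\ker J_{\mathcal S}$, and let $a$ be a stress. The rank of $J_{\mathcal S}$ is locally constant in $g$, so its derivative in any direction $h\in V$ maps its kernel into its range. Hence $\sum_j\lambda_ja_j^TB_ph(u_j)=0$ for all $h$, and $(\lambda_ja_j)$ is again a stress. By minimality, $\lambda$ is constant on every circuit.

Let $j,j'$ be points of a saturated sensor in $\mathcal S$, and take a circuit containing $j$. Either it contains $j'$, or exchanging $j$ and $j'$ gives a circuit that meets it. In both cases $\lambda_j=\lambda_{j'}$. So $\dim\ker J_{\mathcal S}$ exceeds the dimension in Lemma 1 by at most $N$. Together with (5), this proves (4).

The number of columns of $J_0$ minus the number of rows is $K\dim W-\sum_pk_pc_p(W)$. If $W$ attains the maximum, the space of stresses therefore has dimension at most $C_0$. Suppose a circuit survived the deletion. Exchanging one of its points with each of $C_0$ deleted points would give $C_0+1$ independent stresses in all, a contradiction. ∎

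### B. Singular values for a random block

Fix a period $L_0$, an even $K\le L_0$, and a matrix $J_0$ of rank $\rho_0$ with $u_j=e(t_j^*/L_0)$ and $0\le t_j^*<L_0$. A *block* of length $L=\ell L_0$ has *slots* $t_j^*+qL_0$, $0\le q<\ell$.

Each slot of sensor $p$ is either vacant or occupied by a Gaussian time of variance $\tau_p^2$, whose mean is within a fixed distance of the slot. These times are independent of each other and of $x$. Conditionally on $d$, the times in (1) are of this kind once they are assigned to slots of their own period.

Consider the functions

$$P(t)=\ell^{-1/2}\sum_{i=0}^{\ell K-1}P_i\,e\Big(\frac{it}{L}-\frac{Kt}{2L_0}\Big),$$

with $P_i$ in the complexification of $W$ and $\|P\|^2=\sum\|P_i\|^2$. Note that $\sup_t\|P(t)\|\le\sqrt K\|P\|$. Over the occupied slots, define

$$J_L(P,\lambda)=\big(B_pP(t_j)+\lambda_jB_px'(t_j)\big)_j .$$

Let $s_1\ge s_2\ge\cdots$ be its singular values. Let $\rho$ be $\ell\rho_0$ minus the number of rows belonging to vacant slots, and assume $\rho\ge1$.

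**Lemma 3.** *With probability at least $1-CL^{-4}$,*

$$s_1\le L\qquad\text{and}\qquad s_1\cdots s_\rho\ge\exp(-CL\log^2L).$$

*Proof.* The first bound follows from Gaussian tail estimates. For the second, we find one good configuration and then move to a random one.

Put every time at its slot, and call this vector of times $t^*$. Replace $x$ by the complex function $h$ with

$$h'(t)=\operatorname{sinc}\Big(\frac t{2L}\Big)\,e\Big(-\frac{(K-1)t}{2L_0}\Big)\,g\big(e(t/L_0)\big).$$

Since $K$ is even, the spectrum of $h'$ lies in $1/(4L_0)\le|\nu|\le1/2$. So we can take $\|h\|_{L^2}\le C\sqrt L$.

Suppose first that all slots are occupied. A discrete Fourier transform in $q$ turns the matrix into $\ell$ copies of $J_0$, up to row and column factors with moduli in $[2/\pi,1]$. After the vacant rows are deleted, at least $\rho$ singular values are still at least $c$. By the Cauchy–Binet formula, some $\rho\times\rho$ minor $\Phi$ satisfies $|\Phi(h,t^*)|\ge\exp(-CL)$.

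The minor $\Phi(x,t)$ is homogeneous in $x$, of some degree $\mu\le CL$. Represent it by a symmetric tensor $\Theta$ in standard Gaussian coordinates that include the $x^\circ[i]$. Its top Hermite component has norm $\sqrt{\mu!}\,\|\Theta\|$, while $|\Phi(h,t)|\le\|\Theta\|\,\|h\|_{L^2}^\mu$. Hence $\|\Phi(\cdot,t^*)\|_{L^2}\ge\exp(-CL\log L)$.

Define the entire function

$$\psi(z)=\mathbb E\big[\Phi(x,t^*+z)\overline{\Phi(x,t^*)}\big]\big/\|\Phi(\cdot,t^*)\|_{L^2}.$$

Then $|\psi(0)|\ge\exp(-CL\log L)$. Expanding the determinant and applying Hölder's inequality gives

$$|\psi(z)|\le\|\Phi(\cdot,t^*+z)\|_{L^2}\le\exp\big(CL\log L+C\|\operatorname{Im}z\|_1\big).$$

Now let $z=t-t^*$ be random, and choose $C_1$ with $\mathbb P(\|z\|^2>C_1L)\le\exp(-L)$. Let $\mathcal B$ be the set of real $y$ with $\|y\|^2\le C_1L$ and $|\psi(y)|<\exp(-C_2L\log^2L)$. For $C_2$ large, the set of $w\in[1-1/L,1]$ with $wz\in\mathcal B$ has measure at most $L^{-5}$. Indeed, it is empty unless $\|z\|^2\le4C_1L$, and in that case Cartan's estimate applies to $w\mapsto\psi(wz)$.

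By Fubini's theorem, $\mathbb P(wz\in\mathcal B)\le L^{-4}$ for some $w\in[1-1/L,1]$. On the ball $\|y\|^2\le C_1L$, the Gaussian density of $wz$ is at least a constant times that of $z$. So $\mathbb P(z\in\mathcal B)\le CL^{-4}$. Finally, condition on the times and, if $\mu\ge1$, apply Carbery–Wright with $\alpha=L^{-5}$. Since $s_1\cdots s_\rho\ge|\Phi(x,t)|$, the lemma follows. ∎

### C. From singular values to entropy

Fix $\beta\in(0,1]$, and let $\mathcal F$ be the space of real $W$-valued $L^2$ functions with spectrum in $[-\beta/2,\beta/2]$. The *active variables* are the coordinates of $x^\circ$ along an orthonormal basis of $\mathcal F$, together with the $\xi_j$ of saturated sensors. They are i.i.d. standard Gaussian. All remaining variables generate an independent $\sigma$-field $\mathcal G$.

For a finite set of samples, let $F=(B_px(t_j))_j\in\mathbb R^M$. Its derivative in the active variables is

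$$J(f,\omega)=\big(B_pf(t_j)-\tau_p\omega_jB_px'(t_j)\big)_j,\qquad f\in\mathcal F,$$

where $\omega_j=0$ for unsaturated sensors. For $0<\kappa\le1$, put

$$\Gamma=(\kappa^2I+JJ^T)^{-1},\qquad\mathcal N(\kappa)=\mathbb E\operatorname{tr}(\kappa^2\Gamma).$$

Let $F_\sigma=F+\sigma Z$, with $Z$ an independent standard Gaussian vector. We write $\mathsf h$ for differential entropy and $\mathsf H$ for discrete entropy.

**Lemma 4.** *For $0<\sigma\le1$,*

$$\mathsf h(F_\sigma\mid\mathcal G)\ge-CM-\int_\sigma^1\mathcal N(y^{1/4})\,\frac{dy}y .$$

*Proof.* Condition on $\mathcal G$, and let $D$ denote differentiation in the active variables. Its adjoint satisfies $\mathbb E(D^*v)^2\le\mathbb E\|v\|^2+\mathbb E\|Dv\|_{\rm HS}^2$ [26, Prop. 1.3.1].

Let $\mathbf 1_k$ be the $k$th unit vector and $v_k=J^T\Gamma\mathbf 1_k$, so that $\mathbf 1_k=Jv_k+\kappa^2\Gamma\mathbf 1_k$. Integration by parts in the active variables and in $Z$ gives, for test functions $\phi$,

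$$\mathbb E\,\partial_k\phi(F_\sigma)=\mathbb E\Big[\phi(F_\sigma)\big(D^*v_k+\sigma^{-1}\kappa^2(\Gamma Z)_k\big)\Big].$$

Up to sign, the score of $F_\sigma$ is thus a conditional expectation of the inner sum. The two terms of that sum are orthogonal.

We have $\|J^T\Gamma\|\le1/(2\kappa)$. For any partial derivative $\partial$,

$$\partial(J^T\Gamma)=(I-J^T\Gamma J)(\partial J)^T\Gamma-J^T\Gamma(\partial J)J^T\Gamma,$$

so $\|\partial(J^T\Gamma)\|_{\rm HS}\le2\kappa^{-2}\|\partial J\|_{\rm HS}$. Each coordinate of $F$ is linear in $x$ and involves only one time, so $\mathbb E\|D^2F_k\|_{\rm HS}^2\le C$ after averaging over $\mathcal G$. The averaged Fisher information therefore satisfies

$$\mathcal I(\sigma)\le CM\kappa^{-4}+\sigma^{-2}\,\mathbb E\operatorname{tr}(\kappa^4\Gamma^2)\le CM\kappa^{-4}+\sigma^{-2}\mathcal N(\kappa).$$

Take $\kappa=\sigma^{1/4}$ and integrate de Bruijn's identity $\frac d{d\sigma}\mathsf h(F_\sigma\mid\mathcal G)=\sigma\mathcal I(\sigma)$. At $\sigma=1$ the entropy is at least $\mathsf h(Z)\ge0$. ∎

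## IV. Recovery inside the Rate Region

Assume (2). It contains only finitely many distinct inequalities, so it still holds for the rates $r_p'=(1-1/Q)r_p$ when the integer $Q$ is large. Call sample $(p,i)$ *reserved* if $Q$ divides $i$, and *retained* otherwise. Let $\zeta^{\rm ret}$ denote all retained samples.

We show that the retained samples leave an uncertainty of dimension zero per unit time. The reserved samples then identify the signal curves, and bandlimitedness fixes their parametrization.

### A. The uncertainty left by the retained samples

Take $W=\mathbb R^n$ and $\beta=1$. Let $F$ consist of the retained samples with nominal time in $[0,T)$, where $QA$ divides $T$. Put $D_T=(n+\sum_pr_p')T$.

**Lemma 5.** *For every small $\delta>0$ there is $c_\delta>0$ such that, for large $T$, the expected number of singular values of $J$ that are at least $c_\delta$ is at least $D_T-C\delta T$. Here $C$ does not depend on $\delta$.*

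*Proof.* Choose a large multiple $L_0$ of $QA$, an even $K$ with $1-2\delta\le K/L_0\le1-\delta$, and $k_p=r_p'L_0$. The maximum in (4) is zero, so $\rho_0\ge(D_T/T-C\delta)L_0$.

Fill $[0,T)$ with blocks of a large fixed length $L=\ell L_0$, separated by gaps of length $G=\lceil\delta\ell\rceil L_0$. Call a block *good* if the conclusion of Lemma 3 holds and all its timing errors are at most $G/4$ in size. This has probability at least $1-\delta$.

In a good block $a$, only $O(\sqrt L\log^2L)$ of the first $\ell\rho_0$ singular values are below $\exp(-\sqrt L)$. So $J_L$ is bounded below by $\exp(-\sqrt L)$ on a subspace $\mathcal V_a$ of dimension at least $\ell\rho_0-\delta L$.

Let $\chi_a$ be the convolution of a $\delta$-window of integral one with the indicator of block $a$, enlarged by $G/2$ on each side. At a sample of a good block $a'$,

$$|\chi_a(t_j)-1_{a=a'}|\le\exp\big(-((1+|a-a'|)L)^{0.8}\big).$$

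Given $(P_a,\lambda_a)\in\mathcal V_a$ for each good $a$, put $f=\sum_a\chi_aP_a$. Put $\omega_j=-\lambda_j/\tau_p$ on good blocks and $\omega_j=0$ elsewhere. Then $f$ has spectrum in $[-\frac12,\frac12]$, and the map to $(f,\omega)$ has norm bounded independently of $T$.

On the rows of good blocks, $J(f,\omega)$ equals $\bigoplus_aJ_L(P_a,\lambda_a)$ up to an error operator. By the Schur test its norm is at most $\frac12\exp(-\sqrt L)$. So the complexification of $J$ is bounded below on a subspace of dimension $\sum_a\dim\mathcal V_a$. Taking expectations proves the lemma. ∎

Round each coordinate of $x(i)$, $0\le i<T$, to one of the two nearest multiples of $\sigma$, using independent unbiased random rounding. Call the result $q$, and put $x^q(t)=\sum_{0\le i<T}q_i\operatorname{sinc}(t-i)$. The rounding errors are uncorrelated and $S$ is bounded, so

$$\mathbb E\|(x-x^q)(t)\|^2+\mathbb E\|(x-x^q)'(t)\|^2\le C\sigma^2+C\sum_{i\notin[0,T)}(1+|t-i|)^{-2}. \tag{6}$$

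**Lemma 6.** *We have*

$$\lim_{\sigma\to0}\ \limsup_{T\to\infty}\ \frac{\mathsf H(q\mid\zeta^{\rm ret})}{T\log(1/\sigma)}=0 .$$

*Proof.* Let $q'$ list the timing errors of the samples in $F$, rounded to multiples of $\sigma$. Then $\mathsf H(q,q')\le D_T\log(1/\sigma)+CT$.

By (6), for large $T$ the pair $(q,q')$ predicts $F$ with mean square error at most $C\sigma^2$ per coordinate. Hence $\mathsf h(F_\sigma\mid q,q')\le M\log\sigma+CT$.

Lemma 5 gives $\mathcal N(\kappa)\le M-D_T+C\delta T+M\kappa^2/c_\delta^2$. By Lemma 4,

$$\mathsf h(F_\sigma)\ge-(M-D_T+C\delta T)\log(1/\sigma)-C_\delta T.$$

Combining the three bounds,

$$\mathsf H(q\mid\zeta^{\rm ret})\le\mathsf H(q,q')-\mathsf h(F_\sigma)+\mathsf h(F_\sigma\mid q,q')\le C\delta T\log(1/\sigma)+C_\delta T .$$

Since $\delta$ is arbitrary, the lemma follows. ∎

### B. Identifying the curves

Given $\zeta$, draw $(\tilde x,\tilde b)$ from the conditional law of $(x,b)$, independently of everything else. Then $(\tilde x,\tilde b,\zeta)$ has the law of $(x,b,\zeta)$. The joint law of both pairs is invariant under time shifts by $A$. Fix $p$ with $m_p\ge2$, and write $X=H_px$ and $\tilde X=H_p\tilde x$.

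**Lemma 7.** *Almost surely, the set $\{(t,s)\in\mathbb R^2:X(t)=\tilde X(s)\}$ has an accumulation point.*

*Proof.* Suppose that this fails with probability $4\alpha>0$. Consider the reserved samples $j$ of sensor $p$ whose nominal times are multiples of $QA$ in $[T/4,3T/4]$. There are at least $cT$ of them. Choose $R$ so that, with probability at least $1-\alpha$, both $t_j$ and $\tilde t_j$ lie in $I_j=[\bar t_j-R,\bar t_j+R]$.

On the failure event, the subanalytic function $t\mapsto\operatorname{dist}(X(t),\tilde X(I_j))$ has finitely many zeros in $I_j$. By the Łojasiewicz bound, there is a deterministic $\gamma>0$ such that, for all small $\sigma$,

$$\big|\{t\in I_j:\operatorname{dist}(X(t),\tilde X(I_j))\le2\sqrt\sigma\}\big|\le\sigma^\gamma$$

with probability at least $3\alpha$. By stationarity, these choices do not depend on $j$.

Let $\tilde q$ be the rounding of $\tilde x$. By (6), $\sup_{I_j}\|\tilde X-H_px^{\tilde q}\|\le\sqrt\sigma$ with probability at least $1-\alpha$, for small $\sigma$ and then large $T$. Define

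$$\mathcal T_j=\{t\in I_j:\operatorname{dist}(X(t),H_px^{\tilde q}(I_j))\le\sqrt\sigma\}.$$

Since $X(t_j)=\tilde X(\tilde t_j)$, the event $\{t_j\in\mathcal T_j,\ |\mathcal T_j|\le\sigma^\gamma\}$ has probability at least $\alpha$.

Put $Y=(x,d,\zeta^{\rm ret})$. The set $\mathcal T_j$ is a function of $(Y,\tilde q)$. If $\xi_j$ were independent of $(Y,\tilde q)$, the same event would have probability at most $C\sigma^\gamma$. The data processing inequality gives

$$I(\xi_j;Y,\tilde q)\ge\alpha\gamma\log(1/\sigma)-C.$$

The reserved $\xi_j$ are independent of each other and of $Y$. Hence

$$cT\big(\alpha\gamma\log(1/\sigma)-C\big)\le I\big((\xi_j)_j;\tilde q\mid Y\big)\le\mathsf H(\tilde q\mid\zeta^{\rm ret})=\mathsf H(q\mid\zeta^{\rm ret}),$$

which contradicts Lemma 6. ∎

### C. Identifying the time axis

Call an entire map $X:\mathbb C\to\mathbb C^m$ that is real on $\mathbb R$ *regular* if three conditions hold: $X'$ never vanishes, $X$ has no real period, and $X$ has no finite limit along a path tending to infinity.

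**Lemma 8.** *(i) If $m_p\ge2$, then $X=H_px$ is almost surely regular.*

*(ii) Let $X,\tilde X$ be regular, with $X(t_k)=\tilde X(s_k)$ for a convergent sequence of distinct real pairs $(t_k,s_k)$. Then $\tilde X(s)=X(as+\Delta)$ for some real $a\ne0$ and $\Delta$, and $t_k=as_k+\Delta$ for large $k$.*

*Proof.* (i) Let $y=\operatorname{Im}z\neq0$ and $v^2=\sinh(2\pi y)/(2\pi y)$. The real and imaginary parts of a coordinate of $x^\circ(z)$ are independent, with variances $(v^2\pm1)/2$. So $X(z)$ is a nondegenerate Gaussian vector in $\mathbb R^{2m_p}$. The same is true of $X'(z)$, because $\int\nu^2\cosh(4\pi\nu y)\,d\nu>\int\nu^2d\nu$ over the band.

Apply Bulinskaya's lemma on $\mathbb C\setminus\mathbb R$ and on $\mathbb R$. Almost surely $X'$ has no zero, and $X$ omits any given value. By ergodicity, $X$ is unbounded on $\mathbb R$ and so has no real period.

On a unit square centered at height $|y|\ge2$, the field $X/v$ has uniformly bounded densities. By Cauchy's estimate, its Lipschitz constant has a uniformly bounded second moment. That constant exceeds $\varepsilon^{-1/2}$ with probability at most $C\varepsilon$. A net of mesh $\varepsilon^{3/2}$ then gives

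$$\mathbb P\big(\inf\|X\|\le\varepsilon v\big)\le C\varepsilon+C\varepsilon^{-3}\varepsilon^4 .$$

Take $\varepsilon=v^{-1/2}$. By Borel–Cantelli, $\|X(z)\|\to\infty$ as $|\operatorname{Im}z|\to\infty$ in every vertical strip of finite width.

Fix $w\in\mathbb C^{m_p}$. It follows that, for some $\varepsilon_w>0$, we have $\|X-w\|>2\varepsilon_w$ on the whole imaginary axis with positive probability. By ergodicity, this almost surely holds on vertical lines arbitrarily far to the left and right. A path along which $X$ converges to a point within $\varepsilon_w$ of $w$ is eventually trapped between two such lines, so it cannot tend to infinity. Countably many of these balls cover $\mathbb C^{m_p}$.

(ii) Let $(t_\infty,s_\infty)$ be the limit of the pairs. Inverting a coordinate of $X$ with nonzero derivative at $t_\infty$ gives an analytic germ $\varphi$, real on the real axis, with $t_k=\varphi(s_k)$ for large $k$. By the identity theorem, $X\circ\varphi=\tilde X$.

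Continue $\varphi$ along a path that approaches a point $s$. Its cluster set on the Riemann sphere is connected and lies in the countable set $X^{-1}(\tilde X(s))\cup\{\infty\}$. So it is a single point, which is finite by regularity. Since $X'$ does not vanish there, $\varphi$ continues through $s$.

By the monodromy theorem, $\varphi$ is entire. Also $\varphi'\neq0$, because $\tilde X'\ne0$. Exchanging $X$ and $\tilde X$ shows that the inverse germ is entire too. Hence $\varphi$ is an automorphism of $\mathbb C$, and so it is affine. ∎

*Proof of Theorem 1(a).* First apply Lemma 8(ii) with $\tilde X=X$. The identity $X(as+\Delta)=X(s)$ forces $(a,\Delta)=(1,0)$. Otherwise $X$ would be periodic, or $X'$ would vanish at the fixed point of the affine map. So there are only countably many real pairs $t\ne s$ with $X(t)=X(s)$. Given $x$, each $t_j$ has a density. Almost surely, then, $t_j$ is the only real time at which $X$ takes the value $X(t_j)$.

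For the posterior copy, Lemmas 7 and 8 give $\tilde X(s)=X(as+\Delta_p)$. Since the samples agree, $t_j=a\tilde t_j+\Delta_p$ for all samples of sensor $p$. Both $t_j/i$ and $\tilde t_j/i$ tend to $A_p$, so $a=1$. Thus $(\tilde x,\tilde b)$ satisfies (3).

By (2), the matrices $H_p$ with $m_p\ge2$ have no common nonzero null vector. So $\tilde x=x(\cdot+\Delta)$ whenever all $\Delta_p$ equal $\Delta$. If the drifts have time average zero, so do $b_p$ and $\tilde b_p$, and every $\Delta_p$ is zero.

Suppose now that the network is connected. Take vectors $v_p$ in the row spaces of these $H_p$ with $\sum_pv_p=0$. Then $\sum_pv_p^Tx(t+\Delta_p)=0$ for all $t$. By the ergodic theorem, the time average of the square of this expression converges almost surely to its variance, locally uniformly in the shifts and the vectors. The variance is at least

$$\int_{-1/2}^{1/2}\Big\|\sum_pv_p\,e(\nu\Delta_p)\Big\|^2d\nu .$$

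Hence $\sum_{p:\Delta_p=\Delta}v_p=0$ for every $\Delta$. If the shifts were not all equal, the sensors with a given shift and the remaining sensors would have row spaces meeting only in $0$. This contradicts connectedness.

Finally, $(\tilde x,\tilde b)$ can be written as a measurable function of $\zeta$ and an independent uniform variable. By Fubini's theorem, almost every value of that variable yields the required estimator. ∎

## V. Impossibility outside the Rate Region

Assume the hypothesis of Theorem 1(b). Counting dimensions is not enough here, since an estimator may read infinitely many samples at infinite precision. We need an entropy bound that stays finite as $\sigma\to0$.

Let $Q$ be a large multiple of $A$, and put $\eta=1/Q$. Choose $W$ to maximize

$$(1-2\eta)\dim U-(1+2\eta)\sum_pr_pc_p(U).$$

For large $Q$ the maximum is positive, so $W\ne0$. Let $L_0$ be a multiple of $2QA$ with $\eta r_pL_0\ge C_0$ for all $p$. Apply Lemma 2 with $K=(1-2\eta)L_0$ and $k_p=(1+2\eta)r_pL_0$. It gives a matrix $J_0$ with independent rows and $(1+\eta)r_pL_0$ points for sensor $p$.

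Each period thus has a slot for every actual sample, and at least one spare slot for every sensor. In Lemma 3, $\rho$ is now the number of occupied rows. We use Section III-C with this $W$ and $\beta=1-\eta$.

### A. A local right inverse

**Lemma 9.** *For every finite set of samples, $\mathcal N(\kappa)\le CM\,(1+\log(1/\kappa))^{-3}$.*

*Proof.* Fix a row $k$, belonging to a sample $j_0$ of sensor $p$. Take a block of large length $L$ with $j_0$ in its central period. All statements below hold outside an event of probability $CL^{-3}$.

Let $\mathcal O$ be the rows of $J_L$ from the actual samples of the block other than $j_0$. The *volume* of a set of rows is the square root of its Gram determinant. Consider a further sample of sensor $p$ at time $t$, with its own $\lambda$-column if $p$ is saturated. Let $\phi(t)$ be the volume of its rows after projection orthogonally to $\mathcal O$.

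Occupy $w=\lfloor\sqrt L\rfloor$ spare slots of sensor $p$, all within $C\sqrt L$ of $\bar t_{j_0}$, by fictitious independent Gaussian times $t^{(1)},\dots,t^{(w)}$. Leave the slot of $j_0$ vacant. Lemma 3 and Fischer's determinant inequality give

$$\exp(-CL\log^2L)\le\operatorname{vol}(\mathcal O)\prod_{i=1}^w\phi(t^{(i)})\le L^{CL}\max_i\phi(t^{(i)})^w .$$

Thus $\phi\ge\exp(-C\sqrt L\log^2L)$ at some point within $C\sqrt L$ of $\bar t_{j_0}$.

The function $\phi$ is the norm of the exterior product of the projected rows, which is entire in $t$. On a disc of radius $O(\sqrt L)$ about $\bar t_{j_0}$, this product is bounded by $\exp(C\sqrt L)$, by the Cauchy and Markov inequalities for $x'$. Apply Cartan's estimate with $\alpha=L^{-5}$ to a linear functional that attains its norm at the point just found. This gives

$$\phi(t)\ge\exp(-C\sqrt L\log^3L)\qquad\text{for }|t-\bar t_{j_0}|\le\sqrt L,$$

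outside a set of measure $CL^{-4}$. Given $x$, $d$ and the other times, $t_{j_0}$ has a bounded density. So the bound holds at $t_{j_0}$.

The rows of $j_0$ have norm at most $L$. Row $k$ is therefore at distance at least $\exp(-L^{0.6})$ from the span of all other actual rows in the block. Hence some $(P,\lambda)$ of norm at most $\exp(L^{0.6})$ satisfies $J_L(P,\lambda)=\mathbf 1_k$ on the actual samples.

Let $\chi$ be an $\eta$-window with $\chi(0)=1$. Let $v$ be the real part of

$$\Big(\chi(\cdot-t_{j_0})P,\ \big(-\chi(t_j-t_{j_0})\lambda_j/\tau_{p(j)}\big)_j\Big),$$

where $p(j)$ is the sensor of sample $j$ and $\lambda_j=0$ outside the block. The first component of $v$ lies in $\mathcal F$. Inside the block, $Jv$ agrees with $\mathbf 1_k$. Outside it, Gaussian tail bounds give $|t_j-t_{j_0}|\ge|\bar t_j-\bar t_{j_0}|/2$ for all $j$. The decay of $\chi$ now yields

$$\|v\|\le\exp(L^{0.7}),\qquad\|Jv-\mathbf 1_k\|\le\exp(-L^{0.7}).$$

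For every outcome, including the exceptional ones,

$$\kappa^2\Gamma_{kk}=\min_v\big(\|Jv-\mathbf 1_k\|^2+\kappa^2\|v\|^2\big)\le1.$$

Taking $L$ within $L_0$ of $\log(1/\kappa)$ gives $\mathbb E\,\kappa^2\Gamma_{kk}\le CL^{-3}$ for small $\kappa$. Summing over $k$ proves the lemma. ∎

### B. Proof of Theorem 1(b)

By Lemma 9, the integral in Lemma 4 is at most $CM$. So $\mathsf h(F_\sigma\mid\mathcal G)\ge-CM$ for all $\sigma\le1$. Also $\mathsf h(F_\sigma)\le CM$, since the coordinates have bounded variance.

Let $\mathcal G_0\subseteq\mathcal G$ be generated by $d$, by $x^{\rm r}$, by the projection of $x^\circ$ on $W^\perp$, and by the jitter of the unsaturated sensors. Fix a unit vector $w_0\in W$. Let $\Lambda_i$ be the value at time $Qi$ of the part of $w_0^Tx^\circ$ in the band $(1-\eta)/2<|\nu|\le1/2$. Modulo one, this band is an interval of length $1/Q$. So the $\Lambda_i$ are i.i.d. with variance $1/Q$. They are $\mathcal G$-measurable and independent of $\mathcal G_0$.

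Let $F$ be formed from all samples with nominal time in $[0,T)$. Then

$$\sum_iI(\Lambda_i;F_\sigma,\mathcal G_0)\le I\big((\Lambda_i)_i;F_\sigma\mid\mathcal G_0\big)\le\mathsf h(F_\sigma)-\mathsf h(F_\sigma\mid\mathcal G)\le CT .$$

Let $F^R$ be formed from the nominal times in $[-R,R]$. By stationarity, $T/Q-O(R+1)$ terms of the sum are at least $I(\Lambda_0;F^R_\sigma,\mathcal G_0)$. Letting $T\to\infty$ bounds this quantity by a constant independent of $R$ and $\sigma$. Let $\sigma\to0$, using lower semicontinuity of mutual information, and then let $R\to\infty$. We obtain

$$I(\Lambda_0;F^\infty,\mathcal G_0)<\infty.$$

The pair $(\zeta,d)$ is a function of $(F^\infty,\mathcal G_0)$. Indeed, for an unsaturated sensor the component of a sample orthogonal to $H_pW$ is $\mathcal G_0$-measurable. Define $\Lambda$ like $\Lambda_0$, with $x$ in place of $x^\circ$. Then $\Lambda-\Lambda_0$ is a $\mathcal G_0$-measurable Gaussian variable, so

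$$I(\Lambda;\zeta,d)\le\tfrac12\log\frac{\operatorname{Var}\Lambda}{\operatorname{Var}\Lambda_0}+I(\Lambda_0;F^\infty,\mathcal G_0)<\infty .$$

In particular, $x$ is not almost surely a function of $(\zeta,d)$.

Suppose finally that $\hat x=x(\cdot+\Delta)$ were such a function. Consider the average over $i$ of $\|\zeta_1[i]-H_1\hat x(iA_1-d_1[i]-a)\|^2$. The pair $(x,\xi)$ is mixing and independent of $d$. By the ergodic theorem, this average converges locally uniformly in $a$ to

$$2\int\operatorname{tr}\big(H_1S(\nu)H_1^T\big)\Big(1-\exp(-2\pi^2\tau_1^2\nu^2)\cos\big(2\pi\nu(\Delta-a)\big)\Big)d\nu .$$

The only minimizer is $a=\Delta$. So $\Delta$, and hence $x$, would be a function of $(\zeta,d)$, a contradiction. ∎

## VI. Consequences and Examples

Theorem 1 also decides when jitter causes an error floor.

**Corollary 1.** *Under assumptions 1)–3), let $d=0$ and add independent white Gaussian noise of variance $\sigma^2$ to the samples. Consider the minimum mean square error of $x(i)$, averaged over $0\le i<A$. Under (2), it tends to zero as $\sigma\to0$, however large the fixed jitter variances are. Under the hypothesis of Theorem 1(b), it stays above a positive constant, however small they are.*

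*Proof.* Under (2), $x(i)$ is a function of $\zeta$. It is therefore an $L^2$ limit of bounded continuous functions of finitely many samples, and these can be applied to the noisy samples. In the other case, some $x(i)$ is not a function of $\zeta$, and by stationarity we may take $0\le i<A$. Added noise cannot reduce its error. ∎

The first example is a single sensor with $H_1=I_n$. For $n\ge2$, recovery up to a shift is possible when $r_1>n/(n-1)$ and impossible when $r_1<n/(n-1)$. A complex baseband signal whose two real components share a clock thus has its threshold at twice the Nyquist rate. For $n=1$, no finite rate suffices.

The second example shows that the total count is not the only constraint. Let $n=3$, with one sensor observing $(x_1,x_2)$ and another observing $(x_2,x_3)$. Condition (2) reads $r_1>1$, $r_2>1$ and $r_1+r_2>3$.

The third example is the system simulated in [1], with six complex field components, two complex channels per sensor, and $A_p=2$. In real terms, $n=12$ and $m_p=4$. For generic matrices, any three sensors stack to an invertible matrix. Averaging over triples gives $\sum_p\dim H_pU\ge(N/3)\dim U$ for $N\ge3$. Since $c_p(U)\ge\frac34\dim H_pU$,

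$$\sum_pr_pc_p(U)\ge\frac N8\dim U,$$

with equality at $U=\mathbb R^{12}$. Recovery is therefore impossible for $N\le7$. For $N\ge9$ the network is connected and (2) holds. The twelve half-rate sensors of [1] thus determine the field up to a common shift from a noiseless infinite record, even when every sample has its own unknown Gaussian timing error.

## VII. Conclusion

For bandlimited Gaussian fields with nondegenerate spectrum, sampled under bounded stationary drift and white Gaussian jitter, we have found the rate region for exact recovery up to its boundary. Unknown sampling times cap the contribution of an $m$-channel sample at $m-1$ real dimensions. The behavior on the boundary remains open. So does the construction of an efficient, and preferably decentralized, estimator that attains the region.
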